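# On the Cost of Modes Shift in Diffusion Models: Quadratic Training Time, No Extra Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Zhang and Bian bounded the error of a random feature diffusion model on a Gaussian mixture with modes at $\pm\mu$. Their bound worsens polynomially in $\mu$, an effect they call *modes shift*, but it is only an upper bound. We determine the cost of this effect up to one logarithm. In their model, gradient flow needs time $\Omega(\mu^2)$ for every sample size, width, feature law and time embedding. Rescaling the inputs does not help: with symmetric random features, stable gradient descent needs $\Omega(\mu^2/\log\mu)$ steps. With three modes, the same holds for every two-layer ReLU network started from a zero output layer, even when both layers are trained with adaptive diagonal preconditioning. These lower bounds concern the *generated distribution*, rather than the score error. Conversely, uniform random features reach any fixed KL accuracy in $O(\mu^2)$ steps, with width $O(\log\mu)$ and a sample size *independent of* $\mu$.

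## 1 Introduction

Diffusion models generate data by running a reverse stochastic differential equation (SDE) whose drift is learned by score matching. Li et al. [1] followed this procedure through training for a ReLU random feature network. For the target $q_1\mathcal N(-\mu,1)+q_2\mathcal N(\mu,1)$, their Theorem 2 bounds the Kullback–Leibler (KL) error by

$$
\mathrm{Poly}(\mu)\Big[\frac{\tau^4}{mn}+\frac{\tau^3}{m^2}\Big]+\frac1\tau+\frac{\mu^2}{m}+\text{approximation and prior errors}. \tag{1}
$$

Here $n$ is the sample size, $m$ the width and $\tau$ the training time. Certain RKHS norms are hidden in the constant. Experiments and an informal scaling argument in [1] suggest that distant modes really are harder to learn. Two questions remain.

- In theory, is the effect real, and which resource does it consume? A lower bound on the score error would not answer this. That error bounds the KL divergence only from above, and an inaccurate drift can still generate the right distribution.
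- In practice, can the effect be removed by a simple change? Li et al. remark that scaling down the inputs seems not to help, and they observe the effect under both SGD and Adam.

Our main results are the following, for a time horizon $T\asymp\log\mu$.

- In the model of [1], the KL error is at least $\frac16\log\frac{\mu^2}{1+\tau}-C$. Training time of order $\mu^2$ is therefore necessary.
- After $N$ stable descent steps, a two-layer ReLU diffusion model cannot resolve detail inside the data that is finer than a fraction $(N\log\mu)^{-1/2}$ of their spread. This holds in any fixed dimension and forces $N\gtrsim\mu^2/\log\mu$.
- Uniform random features attain fixed accuracy with $\tau=O(\mu^2\log\mu)$ or $N=O(\mu^2)$, using $n=O(1)$ and $m=O(\log\mu)$.

Thus the powers of $\mu$ displayed in (1) can all be avoided. The unavoidable one belongs to the term $1/\tau$, where (1) displays none.

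Section 2 reviews related work. Section 3 gives the formulation and the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Related Work

- First, on separated modes, Koehler et al. [2] showed that score matching without noise is statistically inefficient. Denoising removes this obstacle to recovering mixture weights [3, 4]. Shah et al. [5] proved convergence of gradient descent for a network with the form of the true score. Our upper bound uses a generic network and estimates the whole density.
- Second, on training time, Del Bono et al. [6] analyzed the slowdown of linear score models on ill-conditioned Gaussian targets. Klinger et al. [7] studied a tanh network tailored to a mixture with squared separation of order $d$, and found a time scale of order $d$ as $d\to\infty$. These works solve particular dynamics. Our lower bounds hold uniformly over features, embeddings and preconditioners.
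- Third, on limits of generation, Salmona et al. [8] proved that push-forward models need a large Lipschitz constant to fit separated modes. Their experiments suggest that diffusion models escape this limitation. Latourelle-Vigeant et al. [9] showed that lazy models generate only Gaussian laws in a proportional high-dimensional regime. The obstruction here is present already in dimension one.
- Finally, on technique, the ill-conditioning of ReLU features is well known [10, 11]. Bounding norm growth by the decrease of the loss is used in [1, 12]. Testing a ReLU Gauss–Newton matrix against the constant function is an idea of Mulayoff et al. [13], who applied it to stable minima. We apply it along the whole trajectory. Our approximation step uses the spherical harmonic method of Bach [14].

To our knowledge, no earlier work gives a lower bound for the modes shift effect of [1], or identifies its exponent.

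## 3 Formulation and Results

### 3.1 Problem Formulation

**Forward perturbation.** Let $x_1,\dots,x_n\in\mathbb R^d$ be the training set. The forward process is $dx=f(t)x\,dt+g(t)\,dW_t$, with $f$ and $g>0$ continuous. Given $x(0)$,

$$
x(t)\overset{d}{=}r(t)\big(x(0)+\sqrt{h(t)}\,Z\big),\qquad r(t)=e^{\int_0^tf},\quad h(t)=\int_0^t \frac{g^2}{r^2},\quad Z\sim\mathcal N(0,I).
$$

We write $p_t$ for the law of $x(t)$ when $x(0)\sim p_0$. The Ornstein–Uhlenbeck (OU) process has $f=-1$, $g=\sqrt2$, $r=e^{-t}$, $h=e^{2t}-1$ and prior $\pi=\mathcal N(0,I)$.

**Reverse sampling.** Given a network $s_\theta$, start from $x(T)\sim\pi$ and solve

$$
dx=[f(t)x-g^2(t)s_\theta(x,t)]\,dt+g(t)\,d\bar W_t
$$

backward to a time $t_0\in[0,T)$. Let $Q_\theta$ be the law of $x(t_0)/r(t_0)$. For $t_0=0$, this is the law controlled by Lemma 2 of [1].

**Loss objectives.** Let $\hat{\mathbb E}$ average over $Z$ and over $x(0)$ drawn uniformly from the training set. The loss is

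$$
\hat{\mathcal L}(\theta)=\frac1T\int_{t_0}^T\lambda(t)\,\hat{\mathbb E}\Big|s_\theta(x(t),t)+\frac{Z}{r(t)\sqrt{h(t)}}\Big|^2dt .
$$

The choice $\lambda\propto g^2$ is the *likelihood weighting*, under which the score error bounds the KL divergence [15].

**Score networks.** Let $\sigma$ be the ReLU. In dimension one, the random feature model of [1] is

$$
s_\theta(x,t)=\frac1m\sum_{i=1}^m a_i\,\sigma\big(w_ix+u_i^\top e(t)\big),\qquad |w_i|+\|u_i\|_1\le1,\quad \|e(t)\|_\infty\le1 . \tag{2}
$$

As in [1], the trainable parameter is $\theta=a/\sqrt m$, and $\|\theta\|$ is the discrete RKHS norm. We also consider general two-layer networks

$$
s_\theta(x,t)=\sum_{i=1}^m a_i\,\sigma\big(v_i^\top z(x,t)\big),\qquad a_i\in\mathbb R^d,\quad \theta=(a_i,v_i)_{i\le m}. \tag{3}
$$

Here $z(\cdot,t)$ is any affine map whose coefficients are bounded and measurable in $t$. It may depend on the data. This form includes arbitrary bounded time embeddings and time-dependent scalings of the input and output.

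**Training.** Gradient flow is $\dot\theta=-\nabla\hat{\mathcal L}(\theta)$. Its time can be changed by rescaling the network, so we also count discrete steps. Define the Gauss–Newton matrix

$$
G(\theta)=\frac1T\int_{t_0}^T\lambda\,\hat{\mathbb E}\big[(\nabla_\theta s_\theta)^\top\nabla_\theta s_\theta\big]dt ,
$$

with the convention $\sigma'(0)=0$.

**Definition 1 (Stable descent).** Let $\theta_{k+1}=\theta_k-P_kg_k$, where $g_k=\nabla\hat{\mathcal L}(\theta_k)$. Each $P_k\succeq0$ is block diagonal, with one block for each $v_i$ and one scalar block for each coordinate of each $a_i$. For $\kappa\ge1$, the run is *$\kappa$-stable* if every step satisfies

- (S1) $P_k^{1/2}G(\theta)P_k^{1/2}\preceq\kappa I$ for $\theta\in\{\theta_k,\theta_{k+1}\}$;
- (S2) $\hat{\mathcal L}(\theta_{k+1})\le\hat{\mathcal L}(\theta_k)-\kappa^{-1}g_k^\top P_kg_k$.

The matrices $P_k$ may be chosen adaptively, and a zero block freezes a parameter. For frozen features, gradient descent with step size at most $(2-\varepsilon)/\|\nabla^2\hat{\mathcal L}\|$ is $(2/\varepsilon)$-stable.

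**Targets.** For $\mu\ge3$ and $\gamma\in(0,\frac12]$, let $\mathcal G(\mu,\gamma)$ consist of the mixtures

$$
p_0=\sum_j q_j\,\mathcal N(\mu c_j,1),\qquad |c_j|\le1,\quad q_j\ge\gamma,\quad |c_j-c_l|\ge\gamma\ \ (j\ne l).
$$

The *two-mode target* of [1] has $c=(-1,1)$. The *standard setting* is the OU process with $2\log\mu\le T\le\mu^2$, $t_0=e^{-T}$ and $\lambda\equiv1$. In this setting the zero network has loss $\frac1{2T}\log\frac{h(T)}{h(t_0)}\le\frac32$.

### 3.2 Main Results

#### 3.2.1 Lower Bound on the Training Time

**Theorem 1.** Consider the OU process with any $T$ and $t_0\le1$, and any network (2). For all $|x_0|\ge1$ and $K\ge1$,

$$
Q_\theta\big([x_0-K,x_0+K]\big)\le CK\sqrt{\frac{1+\|\theta\|}{|x_0|}}, \tag{4}
$$

where $C$ is absolute. Now let $\theta(\tau)$ be the gradient flow of any nonnegative $C^1$ loss, with initial norm and initial loss at most $B$. Then the two-mode target satisfies

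$$
D_{\mathrm{KL}}(p_0\|Q_{\theta(\tau)})\ge\frac16\log\frac{\mu^2}{1+\tau}-C_B .
$$

**Proof sketch.**

1. On $x>0$, the network is a time-independent linear function plus a remainder. The remainder has size at most $\|\theta\|$ and slope at most $\|\theta\|/x$.
2. A change of scale and clock removes the linear part, however large it is.
3. The remainder is too flat to undo the last $x_0/\|\theta\|$ units of noise variance.

**Remark 1.** The theorem covers the population loss and every empirical loss, and the features may be chosen with knowledge of $p_0$. By (4), a model with bounded KL error has $1+\|\theta\|\gtrsim\mu$. Hence the norms hidden in (1) cannot stay bounded in $\mu$ when the approximation and prior errors are small.

#### 3.2.2 Lower Bound on the Number of Steps

Theorem 1 uses the normalization in (2). The next result needs none.

Put $h_0=h(t_0)$ and $h_1=h(T)$, and regard $\omega=\lambda/g^2>0$ as a function of $h$. Let $\Lambda\ge1$ satisfy

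$$
\int_{h_0}^{h_1}\frac{\omega}{h}\,dh\cdot\int_{h_0}^{h_0+V}\frac{dh}{\omega}\le\Lambda V\qquad\text{for all }1\le V\le h_1-h_0 . \tag{5}
$$

Under likelihood weighting, $\Lambda=\max\{1,\log(h_1/h_0)\}$ works for every noise schedule. In the standard setting we may take $\Lambda=3T$. For the OU process with $t_0=0$ and the weight $\lambda\propto\sqrt{1-e^{-2t}}$ of [1, Eq. (6)], we may take $\Lambda=6T+5$.

**Theorem 2.** Train a network (3) from $a=0$ for $N\ge1$ steps of $\kappa$-stable descent. Let $D>0$ satisfy $D^2\le h_1-h_0$, and let $\gamma\in(0,1]$. In each of the two cases below, for all $K\ge1$,

$$
Q_{\theta_N}\big(B(x_0,K)\big)\le\Big(\frac{40\,\kappa\,d^{3/2}K\sqrt{N\Lambda}}{\gamma D}\Big)^d+e^{-N\Lambda}. \tag{6}
$$

(a) *Both layers may be trained.* Every closed half-space meeting the closed ball $B(x_0,2D)$ contains at least $\gamma n$ training points.

(b) *The features are frozen.* Here $d=1$, $|x_0|\le D$, and $P_k=\eta_kI$ on the output weights. Each of $[D/2,\infty)$ and $(-\infty,-D/2]$ contains at least $\gamma n$ training points. Given the data and $z$, the law of $(v_1,\dots,v_m)$ is invariant under a global change of sign. In this case (6) holds with probability at least $1/2$ over the features.

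**Corollary 1.** In the standard setting, let the data be i.i.d. from $p_0\in\mathcal G(\mu,\gamma)$. If $p_0$ has at least three components, then with probability at least $1-2e^{-\gamma n/16}$, every $\kappa$-stable run from $a=0$ satisfies

$$
D_{\mathrm{KL}}(p_0\|Q_{\theta_N})\ge\frac\gamma3\log\frac{\mu^2}{NT}-C_{\gamma,\kappa}.
$$

For the two-mode target, with features and steps as in (b), the same bound holds for each $N$ with probability at least $\frac12-2e^{-\gamma n/16}$.

**Proof sketch.**

1. We track the output that the network would have if every $a_i$ were replaced by $|a_i|$. We call its average the *activity*.
2. The gradients of the activity and of the mean output agree up to a sign in each block. Stability therefore limits the activity to order $\sqrt N$.
3. A neuron with slope $w$ in the interior of the data has size at least $D|w|$ on a fraction $\gamma$ of them. Small activity thus makes the drift flat, and the argument of Theorem 1 applies.

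**Remark 2.** Case (b) proves the remark in [1] that scaling down the inputs does not remove modes shift. It allows any data-dependent scaling of Gaussian or uniform features. Case (a) shows that one mode between two others also defeats feature learning and coordinate-wise step sizes.

#### 3.2.3 Matching Upper Bound

Let $\mu_t=\mu e^{-t}$, and draw $v_1,\dots,v_m$ independently and uniformly from the unit sphere $\mathbb S^2$. Consider

$$
s_\theta(x,t)=\frac1m\sum_{i=1}^ma_i\,\sigma\Big(\frac{v_i^\top(x,\mu_t,1)}{2\mu}\Big). \tag{7}
$$

This is an instance of (2) with $e(t)=(e^{-t},1)$. It uses the scale $\mu$, but not the number, positions or weights of the modes.

**Theorem 3.** For all $\gamma$ and $\delta\in(0,1)$ there is $C=C(\gamma,\delta)$ with the following property. In the standard setting, let the data be i.i.d. from $p_0\in\mathcal G(\mu,\gamma)$. Let $\bar\tau\ge3$, $n\ge C\bar\tau^2$ and $m\ge C$. Train (7) from $\theta=0$ in either of two ways:

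- by gradient flow for time $\tau=4\mu^2T\bar\tau$;
- by gradient descent with step size $T/2$ for $N=8\mu^2\bar\tau$ steps, assumed to be an integer.

Then, with probability at least $1-\delta$,

$$
D_{\mathrm{KL}}(p_0\|Q_\theta)\le C(\log\bar\tau)^C\Big(\frac1{\bar\tau}+\frac Tm\Big)+CTe^{-T},
$$

and the gradient descent run is $2$-stable.

**Proof sketch.**

1. We compare the empirical and population losses within each mode. The difference depends on the slopes of the network but not on its biases, so $\mu$ does not enter.
2. At large $\mu_t$, the score is nearly homogeneous in $(x,\mu_t)$ on the data. It therefore has an approximant with $\|\theta\|/\mu$ bounded.
3. The Monte Carlo error of order $\mu^2/m$ comes from one scalar per mode, and a small change of the coefficients cancels it.

**Discussion on error bounds.** Fix $\gamma$ and a target accuracy, take $T=2\log\mu$, and let $\mu\to\infty$. The three theorems give the following.

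| Resource | Necessary | Sufficient |
|---|---|---|
| Gradient flow time in model (2) | $\Omega(\mu^2)$ | $O(\mu^2\log\mu)$ |
| Stable descent steps | $\Omega(\mu^2/\log\mu)$ | $O(\mu^2)$ |
| Samples | | $O(1)$ |
| Width | | $O(\log\mu)$ |

Stopping at $\bar\tau\asymp\sqrt n$ gives error $\tilde O(n^{-1/2}+T/m)+O(Te^{-T})$, with constants independent of $\mu$. We do not claim that this rate in $n$ is optimal.

## 4 Discussion

- *Block-diagonality cannot be dropped.* One regularized Newton step for (7) satisfies (S1) and (S2) and attains the bound of Theorem 3 (Remark 4). Modes shift is thus a cost of the optimizer, rather than of the data or the function class.
- *An oscillating loss still pays a polynomial cost.* If (S2) is replaced by $\hat{\mathcal L}(\theta_k)\le\kappa\hat{\mathcal L}(\theta_0)$, then Theorem 2 holds with $4\kappa N^2$ in place of $N$ (Remark 3). This gives $N\gtrsim\mu/\sqrt{\log\mu}$.
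- *Some settings are not covered.* Theorem 2 does not treat momentum, minibatch noise, deeper networks or deterministic samplers, and it is weak when $\Lambda$ is large. Theorem 3 concerns one feature law. Both use a loss that is empirical in the data but exactly integrated over time and noise.

## 5 Conclusion

For two-layer ReLU diffusion models, modes shift has exponent two in the training time. This cost survives rescaling of the inputs and, for interior modes, feature learning and diagonal preconditioning. It requires no additional samples. Closing the logarithmic gap, and deciding whether depth lowers the exponent, remain open.

## Appendix A. Technical Results and Proofs

### A.1 Lower Bound on the Training Time

For any event $I$, data processing gives

$$
D_{\mathrm{KL}}(p\|Q)\ge p(I)\log\frac1{Q(I)}-\log2 . \tag{8}
$$

It therefore suffices to show that the sampler puts little mass near a mode. We use the standard device of isolating one Gaussian coordinate of the Brownian path.

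**Lemma 1 (Anti-concentration).** Let $dX_u=b(X_u,u)\,du+dW_u$ on $[0,V]$ in $\mathbb R^d$, with $X_0$ independent of $W$. Assume that $b$ is measurable, and is Lipschitz with linear growth in space, uniformly in $u$. Suppose that on $B(x_0,D)$,

$$
|b(\cdot,u)|\le\beta(u),\qquad \mathrm{Lip}\,b(\cdot,u)\le\frac{\beta(u)}D,\qquad\text{where }\int_0^V\beta\le\frac D4 .
$$

Then for $K\le D/4$,

$$
\mathbb P(|X_V-x_0|\le K)\le\Big(\frac{1.2K}{\sqrt V}\Big)^d+2d\,e^{-D^2/(32dV)} .
$$

If $X_0$ has a density bounded by $\varrho$ on $B(x_0,D)$, the first term may be replaced by $\varrho(3K)^d$.

*Proof.* Let $E$ be the event that $|X_V-x_0|\le K$ and $\sup_u|W_V-W_u|\le D/4$. The Brownian maximal inequality, applied to each coordinate, shows that the second condition fails with probability at most $2de^{-D^2/(32dV)}$.

On $E$, the whole path stays in $B(x_0,D)$. Otherwise, at the last time $u$ with $|X_u-x_0|\ge D$, we would have $|X_u-x_0|\le K+\int\beta+D/4\le3D/4$.

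Write $W_u=W^\circ_u+u\xi/\sqrt V$, where $\xi=W_V/\sqrt V$ is standard Gaussian and independent of the bridge $W^\circ$. Fix $X_0$ and $W^\circ$. Take two values $\xi,\xi'$ for which $E$ holds, and let $\Delta_u$ be the difference of the two solutions. Both lie in the ball, so

$$
\Big|\Delta_u-\frac u{\sqrt V}(\xi-\xi')\Big|\le\frac14\sup|\Delta| .
$$

Hence $\sup|\Delta|\le\frac43\sqrt V|\xi-\xi'|$, and then $|\Delta_V|\ge\frac23\sqrt V|\xi-\xi'|$. Since $|\Delta_V|\le2K$, the admissible values of $\xi$ form a set of diameter at most $3K/\sqrt V$. Its Gaussian measure is at most $(3K/\sqrt{2\pi V})^d\le(1.2K/\sqrt V)^d$.

For the last claim, fix $W$ and vary $X_0$. The same estimate shows that the admissible initial points form a subset of the ball of diameter at most $3K$. ∎

*Proof of Theorem 1.* Put $R=1+\|\theta\|\ge\frac1m\sum_i|a_i|$. By reflection, assume $x_0>0$. The output is $e^{t_0}x(t_0)$ with $t_0\le1$. It thus suffices to bound $\mathbb P(|x(t_0)-x_0|\le K)$ for all $x_0\ge1/e$. We may assume $K\le x_0/8$, since otherwise $K\ge\sqrt{x_0/8}$ and the bound is trivial.

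Let $\alpha=\frac1m\sum_ia_i\sigma(w_i)$ and $\zeta(x,t)=s_\theta(x,t)-\alpha x$. For $x>0$,

$$
\zeta(x,t)=\frac1m\sum_ia_i\big[\sigma(w_ix+u_i^\top e(t))-\sigma(w_ix)\big].
$$

Each bracket is bounded by $1$. Its derivative is bounded by $|w_i|$ and vanishes when $|w_i|x>1$. Therefore

$$
|\zeta|\le R,\qquad|\partial_x\zeta|\le R/x\qquad(x>0).
$$

Set $\nu=1+2\alpha$, $u=t-t_0$ and $X=e^{\nu u}x(t)$. Introduce the clock

$$
\ell(u)=2\int_0^ue^{2\nu u'}du'=(1+e^{\nu u})\int_0^ue^{\nu u'}du' .
$$

As $\ell$ decreases to $0$, the process $X$ has unit noise and drift $e^{-\nu u}\zeta(e^{-\nu u}X,t)$. It ends at $x(t_0)$.

Take $D=x_0/2$, so that $X\ge D$ on $B(x_0,D)$. The two pointwise conditions of Lemma 1 then hold with $\beta=Re^{-\nu u}$. If $\ell(u)=V$, then

$$
\int_0^V\beta\,d\ell=2R\int_0^ue^{\nu u'}du'\le2RV .
$$

Apply Lemma 1 to the final $V=\min\{D/(8R),\,\ell(T-t_0)\}$ units of the clock. The exponential term is at most $2e^{-Rx_0/8}\le C/\sqrt{x_0}$. There are two cases for the first term.

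- If $V=D/(8R)$, it equals $4.8K\sqrt{R/x_0}$.
- Otherwise the interval covers the whole sampler, so $X$ starts from a centered Gaussian. Such a density is at most $1/D$ on $[D,\infty)$, whatever its variance. The last claim of Lemma 1 gives $6K/x_0$.

This proves (4).

Along gradient flow, $\int_0^\tau\|\dot\theta\|^2\le B$, so $\|\theta(\tau)\|\le B+\sqrt{B\tau}$. Let $I$ be the union of the intervals of radius $1$ around $\pm\mu$. Then $p_0(I)\ge2/3$, while (4) gives $Q_{\theta(\tau)}(I)\le C_B((1+\tau)/\mu^2)^{1/4}$. Inequality (8) completes the proof. ∎

### A.2 Lower Bound on the Number of Steps

Use $h$ as the time variable, and put $X=x/r$ and $S(X,h)=r\,s_\theta(rX,t)$. By positive homogeneity, $S$ again has the form (3), with a new affine map that we still call $z$. As $h$ decreases from $h_1$ to $h_0$, the sampler has drift $S$ and unit noise, and its final law is $Q_\theta$.

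Let $\hat{\mathbb E}_h$ average over $X=x_i+\sqrt hZ$. Replacing $(\hat{\mathcal L},G,P_k)$ by $(T\hat{\mathcal L},TG,P_k/T)$ changes neither the iterates nor Definition 1. So we may assume

$$
\hat{\mathcal L}=\int_{h_0}^{h_1}\omega\,\hat{\mathbb E}_h\big|S+Z/\sqrt h\big|^2dh,\qquad G=\int_{h_0}^{h_1}\omega\,\hat{\mathbb E}_h[(\nabla_\theta S)^\top\nabla_\theta S]\,dh .
$$

Fix $1\le V\le h_1-h_0$ and define

$$
M(v)=\int_{h_0}^{h_0+V}\hat{\mathbb E}_h\,\sigma(v^\top z)\,dh,\qquad F_j(\theta)=\sum_ia_{ij}M(v_i).
$$

The function $M$ is nonnegative and convex, with subgradient $M'(v)=\int\hat{\mathbb E}_h[z\mathbf 1_{v^\top z>0}]\,dh$. The vector $\nabla F_j=\int_{h_0}^{h_0+V}\hat{\mathbb E}_h\nabla_\theta S_j\,dh$ has entry $M(v_i)$ at $a_{ij}$ and block $a_{ij}M'(v_i)$ at $v_i$. Write $\|y\|_P^2=y^\top Py$.

**Lemma 2 (Activity estimates).** For a $\kappa$-stable run from $a=0$ and each coordinate $j$,

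$$
\sum_{k<N}\|g_k\|_{P_k}\max_{\theta\in\{\theta_k,\theta_{k+1}\}}\|\nabla F_j(\theta)\|_{P_k}\le\kappa\sqrt{dN\Lambda V}. \tag{9}
$$

Moreover, at step $N$,

$$
\sum_i\|a_i\|_1M(v_i)\le2\kappa d^{3/2}\sqrt{N\Lambda V}. \tag{10}
$$

*Proof.* Let $\Omega=\int_{h_0}^{h_0+V}dh/\omega$. For any vector $y$, Cauchy–Schwarz gives $(y^\top\nabla F_j)^2\le\Omega\,y^\top Gy$. Taking $y=P_k\nabla F_j$ and using (S1), we obtain $\|\nabla F_j\|_{P_k}^2\le\kappa\Omega$ at both endpoints of step $k$.

By (S2) and Cauchy–Schwarz,

$$
\sum_{k<N}\|g_k\|_{P_k}\le\sqrt{\kappa N\hat{\mathcal L}(\theta_0)},\qquad\text{where }\hat{\mathcal L}(\theta_0)=d\int_{h_0}^{h_1}\frac\omega h\,dh . \tag{11}
$$

Together with (5), these two estimates prove (9).

Now consider one step from $(a,v)$ to $(a^+,v^+)$. By convexity, $M(v_i^+)-M(v_i)\le M'(v_i^+)^\top(v_i^+-v_i)$. Hence

$$
|a^+_{ij}|M(v_i^+)-|a_{ij}|M(v_i)\le|a^+_{ij}-a_{ij}|\,M(v_i)+\big|a_{ij}^+M'(v_i^+)^\top(v_i^+-v_i)\big| .
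$$

Sum over $i$. Since $P_k$ is block diagonal, we may apply Cauchy–Schwarz within each block and then across blocks. The right side sums to at most

$$
\|g_k\|_{P_k}\big(\|\nabla F_j(\theta_k)\|_{P_k}+\|\nabla F_j(\theta_{k+1})\|_{P_k}\big).
$$

Summing over $k$ and $j$ and using (9) gives (10). ∎

*Proof of Theorem 2.* Choose

$$
\sqrt V=\frac{\gamma D}{32\kappa d^{3/2}\sqrt{N\Lambda}} .
$$

Then $V\le h_1-h_0$. If $V<1$ or $K>D/4$, the right side of (6) exceeds $1$, so assume neither holds.

We will verify the hypotheses of Lemma 1 on the final $V$ units of the sampler. Its first term is then at most the first term of (6). Its second term is at most $2de^{-32d^2N\Lambda}\le e^{-N\Lambda}$.

*Case (a).* At fixed $h$, a neuron has the form $\phi(x)=\sigma(w^\top x+b)$. Suppose $w\ne0$ and let $x_*=x_0+2Dw/|w|$. The half-space $\{w^\top x\ge w^\top x_*\}$ contains at least $\gamma n$ training points. By Jensen's inequality,

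$$
\hat{\mathbb E}_h\phi\ge\frac1n\sum_i\phi(x_i)\ge\gamma\,\phi(x_*).
$$

On $B(x_0,D)$ we have $\phi\le\phi(x_*)$. Unless $\phi$ vanishes on that ball, we also have $D|w|\le\phi(x_*)$. Thus both $\phi$ and $D\,\mathrm{Lip}\,\phi$ are at most $\hat{\mathbb E}_h\phi/\gamma$ on the ball. This is also true when $w=0$.

We may therefore take $\beta(h)=\gamma^{-1}\sum_i\|a_i\|_1\hat{\mathbb E}_h\sigma(v_i^\top z)$. By (10) and the choice of $V$, we have $\int\beta\le D/4$.

*Case (b).* Write $v^\top z=wx+b$. On one of the two half-lines, $|wx+b|\ge D|w|/2+|b|$. Jensen's inequality gives

$$
\hat{\mathbb E}_h|v^\top z|\ge\gamma\,(D|w|/2+|b|).
$$

On $[-2D,2D]$, both $\sigma(v^\top z)$ and $D|w|$ are consequently at most $4\hat{\mathbb E}_h|v^\top z|/\gamma$. Take $\beta(h)=4\gamma^{-1}\sum_i|a_i|\,\hat{\mathbb E}_h|v_i^\top z|$.

Let $M_\pm=(M(\pm v_i))_{i\le m}$. Since $|y|=\sigma(y)+\sigma(-y)$,

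$$
\int\beta\le\frac4\gamma\|a\|\big(\|M_+\|+\|M_-\|\big).
$$

By sign symmetry, $\|M_-\|\le\|M_+\|$ with probability at least $1/2$.

Finally, $\|\nabla F_1\|_{P_k}=\sqrt{\eta_k}\|M_+\|$, and step $k$ moves $a$ by a distance $\sqrt{\eta_k}\|g_k\|_{P_k}$. So (9) gives $\|a\|\|M_+\|\le\kappa\sqrt{N\Lambda V}$. On the event above, $\int\beta\le8\kappa\sqrt{N\Lambda V}/\gamma=D/4$. ∎

*Proof of Corollary 1.* With at least three components, let $x_0$ be a mean that is not extreme, and take $D=\gamma\mu/4$. Each of $[x_0+2D,\infty)$ and $(-\infty,x_0-2D]$ contains another mean, so each has probability at least $\gamma/2$. By Chernoff's bound, both contain at least $\gamma n/4$ training points, except with probability $2e^{-\gamma n/16}$.

For the two-mode target, take $x_0=D=\mu$ and argue in the same way with the half-lines in (b).

Apply Theorem 2 with $\gamma/4$ in place of $\gamma$, $\Lambda=3T$ and $K=1$. Since $e^{-3NT}\le1/\mu$, the interval $I=[x_0-1,x_0+1]$ satisfies $Q_{\theta_N}(I)\le C_{\gamma,\kappa}\sqrt{NT}/\mu$. Also $p_0(I)\ge2\gamma/3$. The claim follows from (8). ∎

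**Remark 3.** Condition (S2) was used only in (11). Cauchy–Schwarz gives $(y^\top g_k)^2\le4\hat{\mathcal L}(\theta_k)\,y^\top G(\theta_k)y$, so (S1) implies $\|g_k\|_{P_k}^2\le4\kappa\hat{\mathcal L}(\theta_k)$. If $\hat{\mathcal L}(\theta_k)\le\kappa\hat{\mathcal L}(\theta_0)$, then (11) holds with $4\kappa N^2$ in place of $N$.

### A.3 Matching Upper Bound

Constants $C$ now depend only on $\gamma$ and $\delta$, and time integrals are over $[t_0,T]$. Put $\vartheta=\theta/(2\mu)$ and $z=(x,\mu_t,1)$. The network (7) becomes

$$
s(x,t)=m^{-1/2}\sum_i\vartheta_i\,\sigma(v_i^\top z).
$$

Under $p_t$ we have $x=c_J\mu_t+Y$, where $\mathbb P(J=j)=q_j$ and $Y\sim\mathcal N(0,1)$ is independent of $J$. The true score is

$$
s^*(x,t)=-\mathbb E[Y\mid x]=-x+\mu_t\,\bar c(x,\mu_t),\qquad \bar c(x,\rho)=\frac{\sum_jc_jq_je^{c_j\rho x-c_j^2\rho^2/2}}{\sum_jq_je^{c_j\rho x-c_j^2\rho^2/2}} .
$$

Define

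$$
\mathcal E(s)=\int\mathbb E_{p_t}(s-s^*)^2dt,\qquad\mathcal R(s)=\int\mathbb E\,(s(x,t)+Y)^2dt .
$$

Orthogonality of conditional expectation gives $\mathcal R(s)=\mathcal E(s)+\mathcal R(s^*)$. We also regard $\mathcal E$ and $\mathcal R$ as functions of $\vartheta$.

**Lemma 3 (Generalization estimates).** There is a function $\hat{\mathcal R}(\vartheta)$, differing from $T\hat{\mathcal L}$ by a constant, with the following property. For $n\ge C$, with probability at least $1-\delta/2$,

$$
|\hat{\mathcal R}(\vartheta)-\mathcal R(\vartheta)|\le\frac C{\sqrt n}\big(\mathcal R(\vartheta)+1+\|\vartheta\|^2\big)\qquad\text{for all }\vartheta,
$$

and $\|\nabla^2\hat{\mathcal R}\|\le8\mu^2$.

*Proof.* Write $x_i=\mu c_{J_i}+\xi_i$ with $\xi_i\sim\mathcal N(0,1)$. Let $\hat q_j$ be the frequency of label $j$, and let $\hat\Phi_j$ be the empirical distribution function of the $\xi_i$ with that label. Let $\Phi$ be the normal distribution function, and set

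$$
\|H\|_*=\sup|H|+\int(1+|y|)|H(y)|\,dy .
$$

Condition on the labels. The Dvoretzky–Kiefer–Wolfowitz inequality and the variance formula $\Phi(1-\Phi)/(n\hat q_j)$ give $\mathbb E\|\hat\Phi_j-\Phi\|_*\le C/\sqrt{n\hat q_j}$. By the Chebyshev and Markov inequalities, with probability at least $1-\delta/2$,

$$
\varepsilon_n:=\max_j\big(|\hat q_j/q_j-1|+\|\hat\Phi_j-\Phi\|_*\big)\le C/\sqrt n\le1 .
$$

*The empirical loss.* Put $\varsigma=\sqrt{1-e^{-2t}}$. A noised training point with label $j$ equals $c_j\mu_t+y$, where $y=e^{-t}\xi_i+\varsigma Z$. Let $\hat\Phi_{j,t}$ be the distribution function of $y$, and let $U_j(y)=s(c_j\mu_t+y,t)+y$. Then $s+Z/\varsigma=U_j+(Z/\varsigma-y)$. Expanding the square and integrating by parts in $Z$ shows that $T\hat{\mathcal L}$ equals a constant plus

$$
\hat{\mathcal R}=\int\sum_j\hat q_j\int\Psi_j\,d\hat\Phi_{j,t}\,dt,\qquad\Psi_j=U_j^2-2yU_j+2U_j' .
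$$

The same integration by parts gives $\int\Psi_j\,d\Phi=\mathbb E\,U_j(Y)^2=:A_j^2$. Note that $\mathcal R=\int\sum_jq_jA_j^2\,dt$.

*The effect of noise.* Let $H=\hat\Phi_j-\Phi$ and $H_t=\hat\Phi_{j,t}-\Phi$. Then $H_t(y)=\mathbb E\,H(e^t(y-\varsigma Z))$. This identity gives

$$
\sup|H_t|\le\min\Big\{\sup|H|,\ \frac{e^{-t}}\varsigma\int|H|\Big\},\qquad\int(1+|y|)|H_t|\le2e^{-t}\int(1+|y|)|H| .
$$

Hence $\|H_t\|_*\le Ce^{-t}\varepsilon_n$.

*The comparison.* Let $B=1+\|\vartheta\|$. The derivative $U_j'$ is bounded by $B$ and has total variation at most $B$. In particular $|U_j(y)|\le A_j+B(1+|y|)$, and so

$$
|(U_j^2-2yU_j)'|\le8(A_j^2+B^2)(1+|y|).
$$

Integration by parts in $y$ yields $|\int\Psi_j\,dH_t|\le8(A_j^2+B^2)\|H_t\|_*$. Therefore

$$
|\hat{\mathcal R}-\mathcal R|\le\int\sum_jq_j\big[\varepsilon_nA_j^2+Ce^{-t}\varepsilon_n(A_j^2+B^2)\big]dt\le C\varepsilon_n(\mathcal R+B^2).
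$$

*The Hessian.* We have $\int y^2d\hat\Phi_j\le1+2\varepsilon_n\le3$. Thus $\frac1n\sum_ix_i^2\le(\mu+\sqrt3)^2\le3\mu^2$. The Hessian is positive semidefinite, and its trace is at most

$$
2\int\hat{\mathbb E}|z|^2dt\le2\int(4\mu^2e^{-2t}+2)\,dt\le4\mu^2+4T\le8\mu^2 .\qquad∎
$$

**Lemma 4 (Approximation estimates).** We have $\mathcal R(s^*)\le C$. For every $L\ge1$ there is $\alpha\in L^2(\mathbb S^2)$ with $\|\alpha\|\le CL^C$ such that $s^\circ=\mathbb E_v[\alpha(v)\sigma(v^\top z)]$ satisfies $\mathcal E(s^\circ)\le Ce^{-L^2/C}$.

*Proof.* Choose a smooth $\Theta:\mathbb R\to[-1,1]$, supported in $[-2,2]$, with $\|\Theta\|_{C^4}\le C$ and $\Theta=c_j$ on $[c_j-\gamma/4,c_j+\gamma/4]$. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on the unit disc and $0$ outside the disc of radius $2$. Put $\chi_b=\chi\big((x,\rho)/(L|b|)\big)$ for $b\ne0$, and $\chi_0=0$. Define

$$
\psi(x,\rho,b)=\mathbf 1_{b>0}\,\chi_b\,\rho\,\bar c(x/b,\rho/b)+\mathbf 1_{\rho>0}\,(1-\chi_b)\,\rho\,\Theta(x/\rho).
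$$

This function is positively homogeneous of degree one.

*Smoothness.* On $\mathbb S^2$, the support of $\chi_b$ has $|b|\ge1/(3L)$, and the support of $1-\chi_b$ has $|(x,\rho)|\ge1/\sqrt2$. The function $\mathbf 1_{\rho>0}\,\rho\,\Theta(x/\rho)$ is smooth away from $(0,0)$. The derivatives of $\bar c$ up to order four are at most $C(1+|x|+|\rho|)^4$, because softmax has bounded derivatives. Hence $\|\psi\|_{C^4(\mathbb S^2)}\le CL^C$.

*Representation.* By the Funk–Hecke formula, the operator $\alpha\mapsto\mathbb E_v[\alpha(v)\sigma(v^\top\cdot)]$ multiplies spherical harmonics of even degree $l$ by

$$
\frac12\int_0^1u\,\mathsf P_l(u)\,du=-\frac{\mathsf P_l(0)}{2(l-1)(l+2)},
$$

where $\mathsf P_l$ is the Legendre polynomial. Since $|\mathsf P_l(0)|=2^{-l}\binom l{l/2}\ge1/(l+1)$, these multipliers have modulus at least a constant times $(l+1)^{-3}$. Every even $C^4$ function on $\mathbb S^2$ is therefore the image of an $L^2$ function whose norm is at most a constant times its $C^4$ norm.

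Apply this to $\psi(z)+\psi(-z)$, and extend the identity by homogeneity. At $z=(x,\mu_t,1)$ we have $\psi(-z)=0$. The linear term is represented by the identity $x=6\,\mathbb E_v[v^{(1)}\sigma(v^\top z)]$, where $v^{(1)}$ is the first coordinate. Thus $s^\circ=-x+\psi(x,\mu_t,1)$ has the required form and norm.

*Error.* Write $\rho=\mu_t$. Then $s^\circ-s^*=(1-\chi_1)\,\rho\,(\Theta(x/\rho)-\bar c)$. Since $\bar c=\mathbb E[c_J\mid x]$, Jensen's inequality gives

$$
\mathbb E(s^\circ-s^*)^2\le\rho^2\,\mathbb E\big[(1-\chi_1)^2(\Theta(x/\rho)-c_J)^2\big].
$$

The integrand vanishes unless $|Y|>\gamma\rho/4$ and $L<|x|+\rho\le2\rho+|Y|$. These two conditions imply $|Y|>\gamma L/9$. The right side is thus at most $8\rho^2e^{-\gamma^2(\rho^2+L^2)/324}$. Integrating against $dt=|d\rho|/\rho$ proves the bound on $\mathcal E(s^\circ)$.

Similarly,

$$
\mathbb E(s^*+Y)^2=\rho^2\,\mathbb E(\bar c-c_J)^2\le\rho^2\,\mathbb E(\Theta(x/\rho)-c_J)^2\le8\rho^2e^{-\gamma^2\rho^2/32}.
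$$

Integrating gives $\mathcal R(s^*)\le C$. ∎

**Lemma 5 (Corrected Monte Carlo estimates).** Let $L\ge1$ and $m\ge C$. With probability at least $1-\delta/2$ over the features, there is $\vartheta^\circ$ with

$$
\|\vartheta^\circ\|\le CL^C,\qquad\mathcal E(\vartheta^\circ)\le Ce^{-L^2/C}+CL^C\,T/m .
$$

*Proof.* Take $\alpha$ from Lemma 4. Let $\mathbb E_m$ denote the average over $v_1,\dots,v_m$, and put $\phi_j(v)=\sigma(v^\top(c_j,1,0))$. At $x=c_j\mu_t+y$,

$$
\sigma(v^\top z)=\mu_t\,\phi_j(v)+\epsilon_j(v;y,t),\qquad|\epsilon_j|\le\sqrt{1+y^2}.
$$

The functions $\phi_j$ are linearly independent, since their kinks lie on distinct great circles. The set of admissible vectors $(c_j)$ is compact, so the Gram matrix of the $\phi_j$ has least eigenvalue at least $1/C$. For $m\ge C$, Chebyshev's inequality gives the same property for the empirical Gram matrix $\hat\Gamma$, with probability at least $1-\delta/8$.

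Let $\beta_j=(\mathbb E_m-\mathbb E_v)[\alpha\phi_j]$, so that $\mathbb E\beta_j^2\le2\|\alpha\|^2/m$. Set $\tilde\alpha=-\sum_j(\hat\Gamma^{-1}\beta)_j\phi_j$. Then

$$
\mathbb E_m[\tilde\alpha\phi_j]=-\beta_j,\qquad\mathbb E_m\tilde\alpha^2=\beta^\top\hat\Gamma^{-1}\beta\le C|\beta|^2 .
$$

Define $\vartheta_i^\circ=(\alpha(v_i)+\tilde\alpha(v_i))/\sqrt m$. At $x=c_j\mu_t+y$, the terms proportional to $\mu_t$ cancel exactly, leaving

$$
s_{\vartheta^\circ}-s^\circ=(\mathbb E_m-\mathbb E_v)[\alpha\epsilon_j]+\mathbb E_m[\tilde\alpha\epsilon_j].
$$

The first term has mean square at most $\|\alpha\|^2(1+y^2)/m$. The square of the second is at most $C|\beta|^2(1+y^2)$.

Apply Markov's inequality to $\mathbb E_m\alpha^2$, to $|\beta|^2$, and to the integrated square of the first term, each with failure probability $\delta/8$. We obtain $\|\vartheta^\circ\|\le C\|\alpha\|$ and

$$
\int\mathbb E_{p_t}(s_{\vartheta^\circ}-s^\circ)^2dt\le C\|\alpha\|^2\,T/m .
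$$

Lemma 4 and the triangle inequality complete the proof. ∎

*Proof of Theorem 3.* Work on the events of Lemmas 3 and 5, with $L=C\sqrt{\log\bar\tau}$ chosen so that the exponential term in Lemma 5 is at most $C/\bar\tau$.

In the variable $\vartheta$, gradient flow for time $4\mu^2T\bar\tau$ is gradient flow on $\hat{\mathcal R}$ for time $\bar\tau$. Gradient descent becomes descent on $\hat{\mathcal R}$ with step size $1/(8\mu^2)$, and its step sizes sum to $\bar\tau$. By the Hessian bound in Lemma 3, this run is $2$-stable.

In both cases the final parameter satisfies

$$
\hat{\mathcal R}(\vartheta)+\frac{\|\vartheta-\vartheta^\circ\|^2}{2\bar\tau}\le\hat{\mathcal R}(\vartheta^\circ)+\frac{\|\vartheta^\circ\|^2}{2\bar\tau}. \tag{12}
$$

For the flow, (12) holds because convexity makes $\bar\tau(\hat{\mathcal R}(\vartheta)-\hat{\mathcal R}(\vartheta^\circ))+\frac12\|\vartheta-\vartheta^\circ\|^2$ nonincreasing. For descent, sum the standard inequality

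$$
\hat{\mathcal R}(\vartheta_{k+1})-\hat{\mathcal R}(\vartheta^\circ)\le4\mu^2\big(\|\vartheta_k-\vartheta^\circ\|^2-\|\vartheta_{k+1}-\vartheta^\circ\|^2\big)
$$

and use that the loss decreases.

The assumption $n\ge C\bar\tau^2$ makes the prefactor $\varepsilon=C/\sqrt n$ in Lemma 3 at most $1/(4\bar\tau)$. Apply that lemma to both sides of (12), and use $\|\vartheta\|^2\le2\|\vartheta-\vartheta^\circ\|^2+2\|\vartheta^\circ\|^2$. The distance term in (12) absorbs $2\varepsilon\|\vartheta-\vartheta^\circ\|^2$, so

$$
(1-\varepsilon)\mathcal R(\vartheta)\le(1+\varepsilon)\mathcal R(\vartheta^\circ)+\frac{C(1+\|\vartheta^\circ\|^2)}{\bar\tau}.
$$

Subtract $(1-\varepsilon)\mathcal R(s^*)$ from both sides and apply Lemmas 4 and 5. This gives

$$
\mathcal E(\vartheta)\le C(\log\bar\tau)^C\Big(\frac1{\bar\tau}+\frac Tm\Big).
$$

It remains to pass to the generated law. The Girsanov bound [15, Theorem 1] states that the KL divergence from the forward marginal to the sampler's marginal is at most

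$$
D_{\mathrm{KL}}(p_T\|\pi)+\frac12\int g^2\,\mathbb E_{p_t}(s-s^*)^2dt .
$$

It applies on $[t_0,T]$ because both drifts are Lipschitz with linear growth. Here $g^2=2$, and convexity gives $D_{\mathrm{KL}}(p_T\|\pi)\le\mu^2e^{-2T}/2\le e^{-T}$. After rescaling by $e^{t_0}$,

$$
D_{\mathrm{KL}}(p'\|Q_\theta)\le\mathcal E(\vartheta)+e^{-T},\qquad p'=\sum_jq_j\,\mathcal N(\mu c_j,e^{2t_0}).
$$

Finally, $p'\ge bp_0$ pointwise with $b=e^{-t_0}$, so $p'=bp_0+(1-b)p''$ for a density $p''$. The difference

$$
bD_{\mathrm{KL}}(p_0\|Q_\theta)+(1-b)D_{\mathrm{KL}}(p''\|Q_\theta)-D_{\mathrm{KL}}(p'\|Q_\theta)
$$

is the mutual information between a draw from this mixture and its binary label. It is at most the entropy of the label, which is at most $t_0\log(e/t_0)=(1+T)e^{-T}$. Since $b\ge1/2$, the theorem follows. ∎

**Remark 4.** One step from $0$ with $P=(\nabla^2\hat{\mathcal R}+I/\bar\tau)^{-1}$ minimizes $\hat{\mathcal R}(\vartheta)+\|\vartheta\|^2/(2\bar\tau)$. Strong convexity gives (12), so the conclusion of Theorem 3 holds after this single step. Since $P^{1/2}\nabla^2\hat{\mathcal R}\,P^{1/2}\preceq I$, the step satisfies (S1) and (S2) with $\kappa=2$. Theorem 2 is therefore false without the block-diagonal requirement.
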